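# Controlling the full law of Lipschitz stochastic networks with decay, at any intensity of additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks with additive white noise, a known globally Lipschitz drift, and uniform decay at every node without a self-loop. We ask which nodes must be pinned to steer the probability law of the network to that of a given solution. Bielievtsov, Ladenbauer and Obermayer showed that a feedback vertex set (FVS) serves this purpose for the first two moments, within a moment closure and for weak noise. We first prove that an FVS controls the exact process at every noise intensity: under feedback, the network approaches a copy of the target at an exponential rate that does not depend on the noise. We then show that, for nondegenerate noise of intensity $\sigma$, no observation of the network is needed. From a bounded initial distance, one randomized clamp and release attains total variation error $\varepsilon$ in a time logarithmic in $1/\sigma$ and polynomial in $1/\varepsilon$. Such protocols cannot avoid the polynomial in general. If the pinned set is not an FVS, some network on the same graph requires a time exponential in $1/\sigma^2$. Finally, feedback holds the moments of a quasi-stationary state on a bounded domain for all time, up to an error controlled by its escape rate.

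## I. Introduction

Noisy dynamical networks serve as models of neuronal populations, gene regulation and many engineered systems. Their states are statistical objects, described by means, correlations and higher moments. Usually only a few nodes can be manipulated, and it is desirable to read these nodes off the network graph [1].

For deterministic networks with decaying nodes, Fiedler, Mochizuki, Kurosawa and Saito [2] proved that prescribing a feedback vertex set (FVS) determines the long-time behavior of all other nodes. Source nodes were included in Ref. [3]. Bielievtsov, Ladenbauer and Obermayer [4] carried this idea over to stochastic networks. They replaced the network by a closed approximate system for its means and covariances, and showed that pinning the moments which involve an FVS switches that system when the noise is weak. Their controller observes all free nodes and has no long-time guarantee for the actual network. Other approaches control rare transitions at weak noise [5] or assign covariances in linear systems [6]. To our knowledge, Ref. [4] is the strongest earlier result on controlling network statistics from an FVS.

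Here we assume additive noise, a globally Lipschitz drift and uniform decay (Sec. II). Under these assumptions we remove the weak noise condition, the closure and the restriction to two moments. For nondegenerate noise we also show that switching to any prescribed accuracy is possible without observing any node. Only feedback vertex sets have these properties for every such network on a given graph (Sec. III). We then construct the controllers, including one that holds a metastable state indefinitely (Sec. IV). Hopfield networks illustrate the result and show that the statement of Ref. [4] about the closure is false at strong noise (Sec. V). A three-node network quantifies the cost of not observing (Sec. VI). Limitations are discussed in Sec. VII, and the proofs are collected in the Appendix.

Several ingredients are borrowed. The feedback controller combines the cascade argument of Ref. [2] with drive-response synchronization [7] and with the coupling of determining modes used in the ergodic theory of stochastic PDEs [8,9]. Recovering the noise from the observed state is familiar from path-wise control [10]. The observation-free protocol uses the splitting technique for Markov chains [11], in its retrospective form [12], together with a Harnack inequality [13,14]. The main new idea is to use splitting to choose the time at which a clamp is released.

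## II. Stochastic network model and target states

We consider nodes $i\in I=\{1,\dots,N\}$ with states $x_i\in\mathbb R^{k_i}$ and dynamics

$$dx_i=f_i(t,x_i,x_{I_i})\,dt+M_i\,dW_i. \tag{1}$$

The $W_i$ are independent standard Brownian motions, independent of $x(0)$, and the $M_i$ are constant square matrices. In compact form, $dx=f(t,x)\,dt+M\,dW$ on $\mathbb R^k$, where $k=\sum_i k_i$. The graph $\Gamma$ has an edge $j\to i$ for each $j\in I_i$. Self-loops are allowed and count as cycles. We write $|\cdot|$ for the Euclidean norm, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $\|\nu-\nu'\|_{\rm TV}=\sup_S|\nu(S)-\nu'(S)|$.

**Assumption II.1.** Lipschitz drift: $f$ is continuous, and $|f(t,x)-f(t,x')|\le L|x-x'|$ for all $t,x,x'$.

**Assumption II.2.** Uniform decay: there is $a>0$ such that every node $i$ without a self-loop satisfies, for all arguments,

$$\langle \xi-\xi',\,f_i(t,\xi,x_{I_i})-f_i(t,\xi',x_{I_i})\rangle\le-a|\xi-\xi'|^2 .$$

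Reference [4] requires decay only for bounded states. We impose both bounds globally, because strong noise does not stay in a bounded set. We need neither dissipativity nor higher derivatives of $f$. The next assumption is used only for statements about total variation.

**Assumption II.3.** Nondegenerate noise: the singular values of $M$ lie in $[\sigma,\kappa\sigma]$ for some $\sigma>0$ and $\kappa\ge1$.

A *target* is a solution $y$ of Eq. (1) with an arbitrary initial law. Its law at time $t$ is denoted by $\rho_t$. It may be nonstationary or spread over several basins of attraction. We write $P_{s,t}(x,\cdot)$ for the transition kernel of Eq. (1).

In Ref. [4], targets are instead solutions of the approximate moments system

$$\dot\mu=f(t,\mu)+\tfrac12\nabla\nabla f(t,\mu)\cdot\mathbf C,\qquad \dot{\mathbf C}=\nabla f(t,\mu)\,\mathbf C+\mathbf C\,\nabla f(t,\mu)^T+MM^T. \tag{2}$$

The main proposition there concerns weak noise and a minimal FVS $K$. It says that pinning $\mu_j$, $\mathbf C_{ij}$ and $\mathbf C_{ji}$, for $j\in K$ and $i\in I$, drives the remaining variables of Eq. (2) to the target.

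## III. Identifying network nodes that control the law

Let $K\subseteq I$ and $J=I\setminus K$. While $x_K$ is pinned to a signal $u$, the free nodes obey

$$dx_J=f_J(t,x_J,u)\,dt+M_J\,dW_J. \tag{3}$$

**Definition III.1.** A *protocol* on $K$ consists of a measurable signal $u$ with locally bounded paths and a release time $\tau\in[0,\infty]$. It imposes $x_K=u$ up to time $\tau$, after which the whole network follows Eq. (1). The controller knows $f$, $M$ and the target law, and may use private randomness independent of $(x(0),W)$.

- In a *feedback* protocol, $\tau$ is deterministic and $u(t)$ may depend on the path of $x_J$ up to time $t$.
- In a *blind* protocol, $(u,\tau)$ is a function of the private randomness alone.

**Definition III.2.** A protocol *$\varepsilon$-switches* the network by time $T$ if $\tau\le T$ and $\|\mathrm{Law}\,x(T)-\rho_T\|_{\rm TV}\le\varepsilon$.

By the Markov property, the laws of the entire paths of $x$ and $y$ on $[T,\infty)$ are then within $\varepsilon$ of each other.

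Recall that $K$ is an FVS if the subgraph on $J$ has no directed cycle. For such a set, let $h$ be the number of edges of a longest path in that subgraph. For $i,j\in J$, let $A_{ij}\le L$ be a Lipschitz constant of $f_i$ with respect to $x_j$ if $j\in I_i$, and let $A_{ij}=0$ otherwise. Let $\ell$ be the operator norm of $A$, and put

$$\Phi(t)=e^{-at}\sum_{r=0}^h\frac{(\ell t)^r}{r!}\le C_0e^{-at/2},\qquad C_0=\max(1,2\ell/a)^h. \tag{4}$$

Under Assumption II.3 we also use

$$H=(2L+1)e^L,\qquad C_1=\frac{\kappa}{\sqrt a}\Big(1+\frac{2C_0(L+a)}{a}\Big),\qquad \gamma=(eHC_1)^2. \tag{5}$$

None of these constants depends on $\sigma$ or on the target. Finally, let $d_p=\|x_J(0)-y_J(0)\|_p$, with $x(0)$ and $y(0)$ independent. Our main result is the following.

**Proposition III.1.** *Let Assumptions II.1 and II.2 hold, let $K$ be an FVS of $\Gamma$, and fix any target.*

*(a) For every $M$, there are a feedback protocol with $\tau=\infty$ and a copy $y$ of the target such that, almost surely and for all $t\ge0$,*

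$$x_K(t)=y_K(t),\qquad |x(t)-y(t)|\le\Phi(t)\,|x_J(0)-y_J(0)|. \tag{6}$$

*If $x_J(0)$ and $y(0)$ have finite moments of order $p$, every monomial $x^\beta$ of degree $p$ satisfies*

$$\big|\mathbb E\,x(t)^\beta-\mathbb E\,y(t)^\beta\big|\le p\,\Phi(t)\,d_p\,\big(\|y(t)\|_p+\Phi(t)d_p\big)^{p-1}. \tag{7}$$

*Suppose in addition that Assumption II.3 holds, that $d_1\le d<\infty$ and that $0<\varepsilon<1$. With $\log_+=\max(\log,0)$, put*

$$n_0=\Big\lceil\frac2a\log_+\frac{5HC_0d}{2\sigma\varepsilon}\Big\rceil .$$

*(b) The protocol of (a), released at time $n_0+1$, $\varepsilon$-switches the network by that time.*

*(c) There is a blind protocol that $\varepsilon$-switches the network by time*

$$T=n_0+\big\lceil e^{\gamma k}\,(50/\varepsilon^2)^{\gamma+1}\big\rceil. \tag{8}$$

*It depends on the initial state of the network only through the bound $d$.*

In particular, suppose that the target has bounded second moments and $d_2<\infty$. Then part (a) makes the errors in the true means and covariances vanish exponentially, at any noise intensity. This includes the covariances between pinned and free nodes. Part (c) shows that the dependence between these two groups of nodes can be established without measuring either group.

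An ergodic network eventually forgets its initial state without any control. The content of Proposition III.1 is therefore its time scale, and that time scale characterizes feedback vertex sets.

**Proposition III.2.** *Suppose that $K$ is not an FVS of $\Gamma$. Then there are a drift with graph $\Gamma$ and scalar nodes satisfying Assumptions II.1 and II.2, fixed initial points $x(0)$ and $y(0)$, and $c_*>0$ with the following property. For $M=\sigma\,\mathrm{Id}$ with $\sigma$ small enough, every protocol on $K$ has*

$$|\mathbb E\,x(t)-\mathbb E\,y(t)|\ge2,\qquad \|\mathrm{Law}\,x(t)-\rho_t\|_{\rm TV}\ge\tfrac45\qquad\text{for all }t\le e^{c_*/\sigma^2}.$$

*Remark III.1.* The leading term of $\Phi$ cannot be improved. Take a chain of free nodes with drifts $-ax_1$ and $-ax_{i+1}+\ell x_i$, $1\le i\le h$. A unit initial offset at the first node shifts the mean of the last one by $e^{-at}(\ell t)^h/h!$, whatever the control does.

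## IV. Designing the controllers

*Feedback control.* The controller carries a correction $w$ with one component for each free node. It lets the pinned nodes follow their natural dynamics, but feeds them the corrected state $x_J-w$:

$$\begin{aligned}du&=f_K(t,u,x_J-w)\,dt+M_K\,dW'_K,\\ \dot w&=f_J(t,x_J,u)-f_J(t,x_J-w,u).\end{aligned} \tag{9}$$

Here $W'$ is a private Brownian motion. The controller draws $y(0)$ from $\rho_0$ and starts from $u(0)=y_K(0)$ and $w(0)=x_J(0)-y_J(0)$. Define

$$y_K=u,\qquad y_J=x_J-w.$$

Subtracting the second line of Eq. (9) from Eq. (3) gives $dy_J=f_J(t,y_J,y_K)\,dt+M_J\,dW_J$. Thus $y$ solves the uncontrolled Eq. (1), driven by $(W'_K,W_J)$, and is an exact copy of the target. No moments or densities have to be computed.

*Blind control.* A blind controller can simulate a target path $y$ and play back $y_K$. The free nodes then follow $y_J$ up to an error of order $\sigma$. This error is as large as the fluctuations themselves, so the correlations are in general wrong. We correct them through the choice of the release time. Put

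$$\delta=\frac\varepsilon5,\qquad \Lambda=e^{\gamma k}\Big(\frac2{\delta^2}\Big)^{\gamma},\qquad c=\frac{2\delta}{\Lambda},\qquad m=\Big\lceil\frac{2\Lambda}{\delta^2}\Big\rceil,$$

so that $T=n_0+m$ in Eq. (8). The following steps are carried out before the control starts.

1. Simulate a target path $y$ on $[0,T]$ with private noise $W'$. Draw independent uniform variables $U_n\in[0,1]$.

2. Treat the simulated path as fixed. Let $\xi$ solve Eq. (3) with input $y_K$, initial value $y_J(0)$ and fresh noise. For each integer $n$, let $\pi_n$ be the law of the network state with components $y_K(n)$ and $\xi(n)$. Let $p_n$ and $q_n$ be the densities of $P_{n,n+1}(y(n),\cdot)$ and $\pi_nP_{n,n+1}$. Call $n$ *good* if
$$\int\min(p_n,cq_n)\ge(1-\delta)c. \tag{10}$$

3. Let $\tau$ be the first good $n\in\{n_0,\dots,T-1\}$ for which
$$U_n\,p_n(y(n+1))\le c\,q_n(y(n+1)), \tag{11}$$
and let $\tau=T$ if there is none.

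The controller pins $x_K=y_K$ until time $\tau$ and then releases it. Under Assumptions II.1 and II.3 the transition densities exist by Girsanov's theorem, and we fix jointly measurable versions.

Up to the effect of the initial state, $q_n$ describes the network one time unit after a release at time $n$. The test (11) selects simulated paths whose value at time $n+1$ has almost this same distribution. The released network can therefore take the place of the simulation.

*Holding a metastable state.* A true solution eventually leaves a metastable state, so holding such a state needs a separate formulation. Let $f$ be autonomous, let $D\subset\mathbb R^k$ be bounded and open, and let $\zeta$ be the exit time from $D$. As in Ref. [15], we describe the metastable state by a quasi-stationary law. This is a probability measure $\alpha$ on $D$ such that

$$\mathbb P_\alpha\big(y(t)\in S,\ t<\zeta\big)=e^{-\theta t}\alpha(S) \tag{12}$$

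for all $t$ and $S$, where $\theta>0$ is the escape rate. For suitable neighborhoods of a stable equilibrium, $\theta$ is exponentially small in $1/\sigma^2$ [16].

We run Eq. (9) with $\rho_0=\alpha$. Whenever $y$ leaves $D$, the controller draws a new independent point $y^+$ from $\alpha$ and resets $u=y_K^+$ and $w=x_J-y_J^+$. This makes $y$ the return process of Ref. [17].

**Proposition IV.1.** *Let Assumptions II.1 and II.2 hold, let $K$ be an FVS, and let $f$, $D$, $\alpha$ be as above. If $\|x_J(0)\|_p<\infty$, this controller gives, for every monomial of degree $p$ and all $t\ge0$,*

$$\Big|\mathbb E\,x(t)^\beta-\int x^\beta\,d\alpha\Big|\le C\,\big(e^{-at/2}+\theta+\theta^p\big).$$

*The constant $C$ depends only on $p$, $D$, $a$, $C_0$ and $\|x_J(0)\|_p$.*

*Remark IV.1.* An error proportional to $\theta$ is unavoidable in general. For a smooth compactly supported function $\varphi(x_J)$, put $\psi=f_J\cdot\nabla\varphi+\frac12\mathrm{tr}(M_JM_J^T\nabla^2\varphi)$. Consider any feedback protocol with $\tau=\infty$ and locally integrable $\mathbb E|u|$. By Itô's formula, $t^{-1}\int_0^t\mathbb E\psi(x(s))\,ds\to0$. Dynkin's formula and Eq. (12) give $\int\psi\,d\alpha=\theta\,[\mathbb E_\alpha\varphi(y_J(\zeta))-\int\varphi\,d\alpha]$. Hence

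$$\limsup_{t\to\infty}\Big|\mathbb E\psi(x(t))-\int\psi\,d\alpha\Big|\ge\theta\,\Big|\mathbb E_\alpha\varphi(y_J(\zeta))-\int\varphi\,d\alpha\Big|.$$

## V. Example 1: Hopfield networks

We first show that weak noise cannot be dropped from the statement of Ref. [4] about Eq. (2). Take one neuron with $f(x)=-x-\tanh x$ and $M=\sigma$. It is dissipative and decays with $a=1$, so its graph has no edges and $K=\emptyset$ is an FVS. Without the weak noise condition, the statement would assert that any two solutions of Eq. (2) approach each other.

The equilibria of Eq. (2) are given by $\mathbf C=-\sigma^2/(2f'(\mu))>0$ and

$$F(\mu):=f(\mu)-\frac{\sigma^2f''(\mu)}{4f'(\mu)}=0.$$

The function $F$ is odd and tends to $-\infty$ as $\mu\to\infty$. Since $f'(0)=-2$ and $f'''(0)=2$, we have $F'(0)=-2+\sigma^2/4$. For $\sigma^2>8$ there are thus at least three equilibria, and the assertion fails. The failure belongs to the closure: by Eq. (6), true solutions driven by the same noise approach each other at least as fast as $e^{-t}$.

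Next, consider the eight-node Hopfield network of Ref. [4], with drift $-x+G\tanh x+\mu_{\rm ext}$ and FVS $K=\{1,4,7\}$. The diagonal weights lie in $[0,0.665]$, so we may take $a=0.335$. The edges between free nodes are:

| edge $j\to i$ | $2\to3$ | $5\to3$ | $6\to3$ | $8\to6$ | $2\to8$ |
|---|---|---|---|---|---|
| $A_{ij}$ | 0.357 | 0.290 | 0.373 | 0.217 | 0.299 |

The longest path is $2\to8\to6\to3$, so $h=3$. The Frobenius norm of $A$ gives $\ell\le0.7$. Hence $\Phi(50)<5\times10^{-4}$ for every noise intensity. In Ref. [4], the control signal could no longer be computed at $\sigma=0.1$, because Eq. (2) became unstable.

## VI. Example 2: latch network

The feedback time in Proposition III.1 is logarithmic in $1/\varepsilon$, whereas the blind time is polynomial. We now show that this gap is real.

Let $s(x)=\max(-1,\min(1,x))$. Let $\chi:\mathbb R^2\to[-1,1]$ be a Lipschitz function such that

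- $\chi(x_1,x_3)=-1$ if $|x_1|\le1$ and $|x_3|\le\frac14$;
- $\chi(x_1,x_3)=1$ if $|x_1|\ge2$ or $|x_3|\ge\frac12$.

For gains $b,\lambda>0$ and $M=\sigma\,\mathrm{Id}$, consider

$$f_1=-x_1-b\,s(x_2),\qquad f_2=b(x_1-x_2),\qquad f_3=\lambda\,s(x_3)\,\chi(x_1,x_3). \tag{13}$$

Node 3 has a self-loop, all three assumptions hold, and $K=\{2,3\}$ is a smallest FVS. Node 2 suppresses the fluctuations of node 1. Node 3 is a latch that records any large excursion of node 1. A blind clamp disables the suppression, so the latch is more likely to fire upon release.

**Proposition VI.1.** *For every $\omega>0$ there are gains $b,\lambda$ with the following property. Let $y(0)=0$, let $x_1(0)$ be centered Gaussian with variance $\sigma^2/2$, and put $\varepsilon=e^{-17/\sigma^2}$. For $\sigma$ small enough, every blind protocol on $K$ has*

$$\|\mathrm{Law}\,x(t)-\rho_t\|_{\rm TV}>\varepsilon\qquad\text{for all }t\le\varepsilon^{-\omega}.$$

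Here $d_1\le\sigma$, so feedback $\varepsilon$-switches the same network in time $O(\log(1/\varepsilon))$. A bound like Eq. (8), whose second term is independent of $\sigma$, must therefore grow at least like a power of $1/\varepsilon$. The exponent must depend on the network.

## VII. Discussion and conclusion

For networks with additive noise, Lipschitz drift and uniform decay, an FVS controls the whole probability law. For nondegenerate noise, fixed accuracy and bounded initial distance, the switching time grows at most like $\log(1/\sigma)$ as $\sigma\to0$, with or without observation. For any other node set it can be exponential in $1/\sigma^2$. Observation improves the dependence on the accuracy from polynomial to logarithmic, and it allows metastable states to be held.

Some limitations remain. The nodes are found from the graph alone, but the control signals require $f$ and $M$. The blind protocol also requires transition densities, and the constants in Eq. (8) are far too large for practical use. It controls total variation, so conclusions about moments need integrability. For example, if $x^\beta$ has mean square at most $B^2$ under both laws, a maximal coupling shows that its two expectations differ by at most $2B\sqrt\varepsilon$.

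Proposition VI.1 concerns a single clamp followed by a single release. We do not know whether repeated blind clamping, or observing only the inputs of $K$, restores a logarithmic dependence on the accuracy.

## Appendix: Proofs of the propositions

We begin with three auxiliary propositions. The first is a quantitative form of the cascade argument of Ref. [2].

**Proposition A.1.** *Let Assumptions II.1 and II.2 hold and let $K$ be an FVS. Let $z,u,g$ be locally bounded measurable paths. Let $v$ be right-continuous, and absolutely continuous apart from jumps at a locally finite set of times $s_l>0$. Suppose that, almost everywhere,*

$$\dot v=f_J(t,z+v,u)-f_J(t,z,u)+g.$$

*Then*

$$|v(t)|\le\Phi(t)|v(0)|+\int_0^t\Phi(t-s)|g(s)|\,ds+\sum_{s_l\le t}\Phi(t-s_l)\,|v(s_l)-v(s_l-)|.$$

*Proof.* No node of $J$ has a self-loop. In the difference of the two values of $f_i$, change first the state of node $i$ and then its inputs. This gives, almost everywhere,

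$$\frac{d}{dt}|v_i|\le-a|v_i|+\sum_{j\in J}A_{ij}|v_j|+|g_i|.$$

On the set where $v_i=0$ the left side vanishes almost everywhere, so the inequality holds there too. At a jump, $|v_i|$ increases by at most the size of the jump of $v_i$.

The matrix $e^{t(A-a)}$ has nonnegative entries. Variation of constants therefore bounds the vector $(|v_i|)_{i\in J}$ componentwise by the solution of the corresponding linear equation. Acyclicity gives $A^{h+1}=0$, so $\|e^{t(A-a)}\|\le\Phi(t)$. Taking Euclidean norms proves the claim. ∎

The second is a Harnack inequality of Wang's type [13]. We prove it by a change of measure, following the idea of Ref. [14].

**Proposition A.2.** *Let Assumptions II.1 and II.3 hold, and let $y$ solve Eq. (1) on $[s,s+1]$. Let $v$ be adapted and absolutely continuous on that interval, with $|v|\le\varrho$ and $|\dot v|\le L\varrho$ for a constant $\varrho$. Let $\nu$ and $\nu'$ be the laws of $y(s+1)$ and $y(s+1)+v(s+1)$, and put $\eta=(2L+1)\varrho/\sigma$. Then, for all Borel sets $S$,*

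$$\|\nu'-\nu\|_{\rm TV}\le\eta/2,\qquad \nu'(S)^2\le e^{\eta^2}\nu(S). \tag{A1}$$

*In particular, Eq. (A1) holds for $\nu=P_{s,s+1}(x,\cdot)$ and $\nu'=P_{s,s+1}(x',\cdot)$ with $\eta=H|x-x'|/\sigma$.*

*Proof.* The process $z(t)=y(t)+(t-s)v(t)$ starts at $y(s)$ and ends at $y(s+1)+v(s+1)$. It satisfies $dz=f(t,z)\,dt+M(dW+\vartheta\,dt)$, where

$$M\vartheta=f(t,y)-f(t,z)+v+(t-s)\dot v,\qquad |\vartheta|\le\eta.$$

Let $\mathcal E=\exp(-\int\vartheta\cdot dW-\frac12\int|\vartheta|^2dt)$, with integrals over $[s,s+1]$, and let $d\mathbb Q=\mathcal E\,d\mathbb P$. By Girsanov's theorem and uniqueness in law, $z(s+1)$ has law $\nu$ under $\mathbb Q$.

The relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is $\frac12\mathbb E\int|\vartheta|^2dt\le\eta^2/2$. Pinsker's inequality gives the first bound. The Cauchy–Schwarz inequality gives the second:

$$\nu'(S)^2\le\mathbb E[\mathcal E^{-1}]\;\mathbb E[\mathcal E\,1_S(z(s+1))]\le e^{\eta^2}\nu(S).$$

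For the last statement, let $v$ be the difference of the solutions started at $x'$ and $x$ with the same noise. Then $|\dot v|\le L|v|$, and Gronwall's inequality allows $\varrho=e^L|x-x'|$. ∎

The third is a standard exit estimate.

**Proposition A.3.** *Let $dZ=FZ\,dt+\sigma\,dW$ with $Z(0)=0$. Suppose that $\|F\|\le C_*q$ and $\|e^{tF}\|\le C_*e^{-qt}$ for some $q>0$ and all $t\ge0$. Then*

$$\mathbb P\Big(\sup_{s\le t}|Z(s)|\ge r\Big)\le C'(1+qt)\,e^{-c'qr^2/\sigma^2},$$

*where $C',c'>0$ depend only on $C_*$ and the dimension.*

*Proof.* Rescaling time reduces the claim to $q=1$. For an integer $n$ and $0\le s\le1$,

$$Z(n+s)=e^{sF}\Big[Z(n)+\sigma\int_n^{n+s}e^{-(t'-n)F}\,dW(t')\Big].$$

The vector $Z(n)$ is centered Gaussian with covariance at most $\frac12C_*^2\sigma^2\,\mathrm{Id}$. Each component of the integral is a martingale with quadratic variation at most $e^{2C_*}$. The Gaussian tail bound and the exponential martingale inequality give the estimate on $[n,n+1]$. A union bound over $n\le t$ finishes the proof. ∎

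### Proof of Proposition III.1

*Part (a).* Equations (3) and (9) form a system with Lipschitz coefficients, so they have a unique global solution. We saw in Sec. IV that $y$ is a copy of the target. The difference $x-y$ vanishes on $K$ and equals $w$ on $J$, and

$$\dot w=f_J(t,y_J+w,u)-f_J(t,y_J,u).$$

Proposition A.1 gives Eq. (6). Replacing the factors of a monomial one at a time gives $|x^\beta-y^\beta|\le p|w|(|y|+|w|)^{p-1}$. Hölder's inequality then gives Eq. (7).

*Part (b).* Condition on $x(0)$ and $y(0)$. On $[n_0,n_0+1]$, the process $v=x-y$ satisfies the hypotheses of Proposition A.2 with $\varrho=C_0e^{-an_0/2}|w(0)|$. Averaging over the initial values, we find

$$\|\mathrm{Law}\,x(n_0+1)-\rho_{n_0+1}\|_{\rm TV}\le\frac{(2L+1)C_0e^{-an_0/2}d}{2\sigma}\le\varepsilon.$$

*Part (c).* We use the blind protocol of Sec. IV and proceed in four steps.

*Step 1: each time is good with probability at least $1-\delta$.* Realize $\xi$ with the noise $W_J$, which is independent of the simulation. We first show that $\Delta=\xi-y_J$ is of order $\sigma$; mean-square bounds of this kind appear in Ref. [18]. Let

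$$dZ=-aZ\,dt+M_J\,d(W_J-W_J'),\qquad Z(0)=0.$$

Then $v=\Delta-Z$ satisfies the equation of Proposition A.1 with $v(0)=0$, $z=y_J+Z$ and

$$g=f_J(t,y_J+Z,y_K)-f_J(t,y_J,y_K)+aZ.$$

Since $|g|\le(L+a)|Z|$, it follows that

$$|\Delta(t)|\le|Z(t)|+(L+a)\int_0^t\Phi(t-s)|Z(s)|\,ds.$$

The vector $Z(t)$ is centered Gaussian with covariance at most $(\kappa^2\sigma^2/a)\,\mathrm{Id}$. A standard Gaussian vector in at most $k$ dimensions has $L^r$ norm at most $\sqrt{k+r}$ for $r\ge2$. Minkowski's inequality and $\int_0^\infty\Phi\le2C_0/a$ therefore give

$$\|\Delta(t)\|_r\le C_1\sigma\sqrt{k+r}.$$

Choose $r=\log(2/\delta^2)\ge2$ and $R=eC_1\sqrt{k+r}$, so that $e^{H^2R^2}=\Lambda$. By Markov's inequality, $\mathbb P(|\Delta(n)|>R\sigma)\le e^{-r}=\delta^2/2$. A second application shows that, with probability at least $1-\delta$ over the simulation,

$$\pi_n\{x:|x-y(n)|>R\sigma\}\le\delta/2. \tag{A2}$$

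Suppose that Eq. (A2) holds, and write $p_n(S)$ and $q_n(S)$ for the integrals of the densities over $S$. By Proposition A.2,

$$q_n(S)\le\frac\delta2+\sqrt{\Lambda\,p_n(S)}\le\delta+\frac{\Lambda}{2\delta}\,p_n(S).$$

Thus $cq_n(S)-p_n(S)\le c\delta$ for every $S$. Taking $S=\{cq_n>p_n\}$ yields Eq. (10), so $n$ is good.

*Step 2: $\mathbb P(\tau=T)\le3\delta$.* Let $\mathcal F_n$ be generated by $y$ on $[0,n]$ and by the $U_l$ with $l<n$. For $n_0\le n<T$, the event

$$G_n=\{\tau\ge n\text{ and }n\text{ is good}\}$$

and the densities $p_n,q_n$ are $\mathcal F_n$-measurable. Let $\nu_n$ be the measure with density $\min(p_n,cq_n)$, and let $|\nu_n|$ be its mass. Given $\mathcal F_n$, the point $y(n+1)$ has density $p_n$, and $U_n$ is independent of it. Hence Eq. (11) gives

$$\mathbb P\big(\tau=n,\ y(n+1)\in S\mid\mathcal F_n\big)=1_{G_n}\,\nu_n(S). \tag{A3}$$

Let $\mathcal N=\sum_{n=n_0}^{T-1}1_{G_n}$. Summing Eq. (A3) with $S=\mathbb R^k$ gives $1\ge(1-\delta)c\,\mathbb E\mathcal N$. Therefore

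$$\mathbb P(\mathcal N\ge m/2)\le\frac4{cm}\le\delta.$$

On $\{\tau=T\}$, the variable $\mathcal N$ counts all good times among the $m$ candidates. By Step 1 and Markov's inequality, more than half of the candidates fail to be good with probability at most $2\delta$. Adding the two bounds proves the claim.

*Step 3: the released network replaces the simulation.* Let $\tilde x$ be the network under the same protocol and noise as $x$, but with $\tilde x_J(0)=y_J(0)$. Given all private randomness, on $\{\tau=n\}$ the state $\tilde x(n)$ has law $\pi_n$, so $\tilde x(n+1)$ has density $q_n$. By Eq. (A3) and the Markov property, for $n_0\le n<T$,

$$\begin{aligned}\mathbb P(\tau=n,\ \tilde x(T)\in S)&=\mathbb E\big[1_{G_n}\,|\nu_n|\,(q_nP_{n+1,T})(S)\big],\\ \mathbb P(\tau=n,\ y(T)\in S)&=\mathbb E\big[1_{G_n}\,(\nu_nP_{n+1,T})(S)\big].\end{aligned}$$

On $G_n$ we have $|\nu_n|\,q_n\ge(1-\delta)c\,q_n\ge(1-\delta)\nu_n$ as measures. Summing over $n$ and using Step 2, we obtain

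$$\mathbb P(\tau<T,\ \tilde x(T)\in S)\ge(1-\delta)\,\mathbb P(\tau<T,\ y(T)\in S)\ge\rho_T(S)-4\delta. \tag{A4}$$

*Step 4: the initial state is forgotten.* On $\{\tau=n\}$ with $n_0\le n<T$, Proposition A.1 gives

$$|x(n)-\tilde x(n)|\le C_0e^{-an_0/2}\,|x_J(0)-y_J(0)|.$$

Both networks then run freely for at least one time unit. Apply Proposition A.2 conditionally on the private randomness and on the two networks up to time $n$. It shows that replacing $\tilde x$ by $x$ changes the left side of Eq. (A4) by at most

$$\frac{HC_0e^{-an_0/2}d}{2\sigma}\le\delta.$$

Thus $\mathbb P(x(T)\in S)\ge\rho_T(S)-5\delta$ for every Borel set $S$. Applying this also to the complement of $S$ bounds the total variation distance by $5\delta=\varepsilon$. ∎

### Proof of Proposition III.2

Choose a directed cycle in $J$, possibly a self-loop, and set

$$f_i=-x_i+\sum_{j\in I_i}g_{ij}\tanh x_j.$$

Take $g_{ij}=3$ on the edges of the cycle and $g_{ij}=1/(2N)$ on all other edges of $\Gamma$. Assumptions II.1 and II.2 hold with $a=1$. Start from $x_i(0)=2$ and $y_i(0)=-2$ for all $i$.

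For $i$ on the cycle, let $i^-$ be its predecessor. Let $dZ_i=-Z_i\,dt+\sigma\,dW_i$ with $Z_i(0)=0$, and put $v_i=x_i-Z_i$. Under any protocol,

$$\dot v_i=-v_i+3\tanh x_{i^-}+e_i,\qquad |e_i|\le\tfrac12.$$

In particular $|v_i|\le\frac72$ at all times.

As long as $v_j\ge\frac32$ and $|Z_j|\le\frac12$ along the whole cycle, we have $x_{i^-}\ge1$. Since $3\tanh1-\frac12>\frac74$, this gives $\dot v_i\ge-v_i+\frac74$, and hence $v_i\ge\frac74$. So no $v_i$ reaches $\frac32$ before some $|Z_j|$ reaches $\frac12$.

By Proposition A.3, there is $c_*>0$ such that, for small $\sigma$, the latter happens by time $e^{c_*/\sigma^2}$ with probability at most $\frac1{10}$. Up to that time,

$$\mathbb P(x_i(t)\ge1)\ge\tfrac9{10},\qquad \mathbb E\,x_i(t)=\mathbb E\,v_i(t)\ge\tfrac9{10}\cdot\tfrac32-\tfrac1{10}\cdot\tfrac72=1.$$

The same bounds hold for $-y_i$, and both claims follow. ∎

### Proof of Proposition IV.1

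By the strong Markov property, $y$ consists of independent excursions, each started from $\alpha$. By Eq. (12) their durations are exponential with rate $\theta$. The reset times $s_l$ thus form a Poisson process of rate $\theta$. Decomposing according to the last reset gives

$$\mathbb P(y(t)\in S)=e^{-\theta t}\alpha(S)+\int_0^t\theta e^{-\theta(t-s)}\alpha(S)\,ds=\alpha(S).$$

Each jump of $w=x_J-y_J$ has size at most $\operatorname{diam}D$. By Proposition A.1,

$$|w(t)|\le\Phi(t)|w(0)|+\operatorname{diam}(D)\,Y(t),\qquad Y(t)=\sum_{s_l\le t}\Phi(t-s_l).$$

By Campbell's formula, the $j$th cumulant of $Y(t)$ is $\theta\int_0^t\Phi^j\le2\theta C_0^j/(ja)$. The $r$th moment is a sum of products of between one and $r$ cumulants. For $1\le r\le p$, it follows that $\mathbb E|w(t)|^r$ is at most a constant times $e^{-at/2}+\theta+\theta^p$.

Finally, $|x^\beta-y^\beta|\le(R_D+|w|)^p-R_D^p$, where $R_D=\sup_{z\in D}|z|$. Taking expectations proves the claim. ∎

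### Proof of Proposition VI.1

We compare the probabilities of lying outside the box

$$\mathcal B=\{|x_1|<1,\ |x_2|<1,\ |x_3|<\tfrac14\}.$$

*The target.* In $\mathcal B$ the drift (13) is linear, with diagonal blocks

$$F_b=\begin{pmatrix}-1&-b\\ b&-b\end{pmatrix}\qquad\text{and}\qquad-\lambda.$$

As $b\to\infty$, the matrix $F_b/b$ tends to a matrix whose eigenvalues have real part $-\frac12$. For large $b$, Proposition A.3 therefore applies to $F_b$ with $q=b/4$ and a constant $C_*$ independent of $b$. It applies to the second block with $q=\lambda$. For all sufficiently large $b$ and $\lambda$ we get

$$\mathbb P(y(t)\notin\mathcal B)\le C_{b,\lambda}\,(1+t)\,e^{-(17\omega+18)/\sigma^2}.$$

Fix such a $b$ and put $t_0=1/(b+4)$. Then fix $\lambda$ so large that, in addition, $e^{2\lambda t_0}-1\ge2\lambda$. For small $\sigma$, the last bound is at most $\varepsilon$ whenever $t\le\varepsilon^{-\omega}$.

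*The controlled network.* Condition on $(u,\tau)$, which is independent of $(x(0),W)$. While the clamp is on, the input of node 1 is deterministic. Thus $x_1(\min(t,\tau))$ is Gaussian with variance $\sigma^2/2$. Shifting a centered Gaussian can only increase its mass outside a symmetric interval. The event

$$\Omega_0=\{|x_1(\min(t,\tau))|\ge4\}$$

therefore has probability at least $e^{-(16+o(1))/\sigma^2}$. Here and below, $o(1)$ refers to $\sigma\to0$ and is uniform in $t$, $u$ and $\tau$. If $t\le\tau$, then $\Omega_0$ implies $x(t)\notin\mathcal B$. For $t>\tau$ we use two further events.

Let $\Omega_1$ be the event that

$$\Big|\sigma\int_\tau^{\tau+r}e^{-(\tau+r-t')}\,dW_1(t')\Big|\le1\qquad\text{for all }r\le t_0.$$

Its probability is at least $\frac12$ for small $\sigma$. On $\Omega_0\cap\Omega_1$ we have $|x_1(\tau+r)|\ge4e^{-r}-br-1\ge2$ for $r\le t_0$.

Let $\hat x$ solve $d\hat x=\lambda s(\hat x)\,dt+\sigma\,dW_3$ with $\hat x(\tau)=u_3(\tau)$. Let $\Omega_2$ be the event that $|\hat x|\ge\frac12$ at all times from $\tau+t_0$ on. Until $|\hat x|$ first reaches $[1,\infty)$, the process $\hat x$ agrees with the linear process with drift $\lambda\hat x$. That process has variance

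$$\sigma^2\,\frac{e^{2\lambda t_0}-1}{2\lambda}\ge\sigma^2$$

at time $\tau+t_0$. Hence $|\hat x|$ reaches $[1,\infty)$ by then with probability at least $e^{-(1/2+o(1))/\sigma^2}$. While $|\hat x|\ge\frac12$, the outward drift is at least $\lambda/2$. By comparison with Brownian motion with constant drift, $|\hat x|$ later returns to $\frac12$ with probability at most $e^{-\lambda/(2\sigma^2)}$. Consequently

$$\mathbb P(\Omega_2)\ge e^{-(1/2+o(1))/\sigma^2}.$$

The three events are independent. On their intersection, $\chi(x_1,\hat x)=1$ at all times after $\tau$, so $x_3=\hat x$ by pathwise uniqueness. The network then lies outside $\mathcal B$ at all times after $\tau$: through $x_1$ up to time $\tau+t_0$, and through $x_3$ afterwards.

Averaging over $(u,\tau)$, we obtain for small $\sigma$ and every $t$

$$\mathbb P(x(t)\notin\mathcal B)\ge e^{-(16.5+o(1))/\sigma^2}\ge3\varepsilon.$$

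The total variation distance is therefore at least $2\varepsilon$ for all $t\le\varepsilon^{-\omega}$. ∎

## References

[1] Y.-Y. Liu and A.-L. Barabási, Rev. Mod. Phys. **88**, 035006 (2016).

[2] B. Fiedler, A. Mochizuki, G. Kurosawa, and D. Saito, "Dynamics and control at feedback vertex sets. I," J. Dyn. Differ. Equ. **25**, 563 (2013).

[3] J. G. T. Zañudo, G. Yang, and R. Albert, Proc. Natl. Acad. Sci. USA **114**, 7234 (2017); arXiv:1605.08415.

[4] D. Bielievtsov, J. Ladenbauer, and K. Obermayer, "Controlling statistical moments of stochastic dynamical networks," Phys. Rev. E **94**, 012306 (2016); arXiv:1512.01464.

[5] D. K. Wells, W. L. Kath, and A. E. Motter, Phys. Rev. X **5**, 031036 (2015).

[6] Y. Chen, T. Georgiou, and M. Pavon, "Optimal steering of a linear stochastic system to a final probability distribution, part II," arXiv:1410.3447.

[7] L. M. Pecora and T. L. Carroll, Phys. Rev. Lett. **64**, 821 (1990).

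[8] W. E, J. C. Mattingly, and Ya. Sinai, Commun. Math. Phys. **224**, 83 (2001).

[9] M. Hairer, Probab. Theory Relat. Fields **124**, 345 (2002).

[10] A. Mellone and G. Scarciotti, "Stochastic relative degree and path-wise control of nonlinear stochastic systems," arXiv:2205.02759.

[11] E. Nummelin, Z. Wahrsch. Verw. Gebiete **43**, 309 (1978).

[12] P. Mykland, L. Tierney, and B. Yu, J. Am. Stat. Assoc. **90**, 233 (1995).

[13] F.-Y. Wang, Probab. Theory Relat. Fields **109**, 417 (1997).

[14] M. Arnaudon, A. Thalmaier, and F.-Y. Wang, Bull. Sci. Math. **130**, 223 (2006).

[15] C. Le Bris, T. Lelièvre, M. Luskin, and D. Perez, Monte Carlo Methods Appl. **18**, 119 (2012).

[16] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. (Springer, 2012).

[17] P. A. Ferrari, H. Kesten, S. Martínez, and P. Picco, Ann. Probab. **23**, 501 (1995).

[18] Q.-C. Pham, N. Tabareau, and J.-J. Slotine, IEEE Trans. Autom. Control **54**, 816 (2009).
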